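# Wrong on Purpose: The Optimal Scaling Law for Model Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

When each model in a chain learns from $T$ examples produced by its predecessor, errors accumulate. Dohmatob et al. (2024a) proposed that $n$ generations multiply the clean error $T^{-c}$ by $n$. We ask: *how small can this factor be made if every training algorithm in the chain may be designed freely?* We answer this, up to logarithms, in a version of Hutter's Zipf model with real prompts and synthetic labels, where each skill is a threshold on a continuous level of unknown distribution. For one skill, the minimax error is $\min(n^{1/3},T^{1/5})/T$. For Zipf exponent $\beta$, the optimal factor is $\min(n,T^{3/5})^{(1-5/\beta)_+/3}$, so a long chain can sustain the scaling exponent $\min(c,4/5)$ and no more. The optimal learners mislabel a few inputs on purpose and use them as landmarks. The matching lower bound covers all randomized and improper learners.

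## 1. Introduction

Models increasingly learn from labels written by earlier models. A student sees its teacher on finitely many inputs, so each handover loses some information. Part of the loss is due to the training algorithm and part is unavoidable. This paper separates the two.

**Scaling Laws.** In the model of Hutter (2021), skill $i$ occurs with frequency $p_i\propto i^{-\beta}$, where $\beta>1$. Memorizing $T$ clean examples gives test error of order $T^{-c}$, with $c=1-1/\beta$.

**Model Collapse.** Recursive training degrades models (Shumailov et al., 2023). Dohmatob et al. (2024a) describe this as a change of scaling law. For $n$ generations of size $T$ they state
$$E_{test}^{(n)}\asymp n\,T^{-c},\tag{1}$$
and they propose linear growth in $n$ as a universality principle. That analysis fixes the learner, which leaves a question open:

> *What is the best scaling law that any chain of learners can sustain for $n$ generations?*

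Equation (1) is stated for a loop that also regenerates the inputs. We follow the protocol of the arithmetic experiment in the same paper: inputs are drawn afresh from the real distribution, and the previous model labels them. We require every generation to be accurate, since every generation is deployed.

**Summary of Main Contributions.**

***(1) An Optimal Scaling Law.*** We determine the minimax error for every vector of skill frequencies, up to logarithms (Theorem 2.1). Under Zipf's law there is a phase transition at $\beta=5$. Heavier tails keep their clean exponent, while for lighter tails it eventually drops to $4/5$.

***(2) Mitigation by Deliberate Errors.*** An explicit algorithm attains this law with no real labels after the first generation (Theorem 3.1). It plants short intervals of wrong labels, which later generations maintain.

***(3) A Lower Bound for All Learners.*** No other way of encoding information in the models does better (Theorem 4.2). The one-skill bound extends to every class of infinite Littlestone dimension, such as halfspaces.

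**Related Work.** Collapse rates are known for specific estimators, including ridge regression (Dohmatob et al., 2024b) and maximum likelihood (Suresh et al., 2024). Chazelle and Wang (2016) sustain iterated Bayesian learning by increasing the sample size. Kanabar and Gastpar (2025) prove minimax bounds for discrete distributions when real samples keep arriving.

Closest to our setting are Amin et al. (2026) and the subsequent preprint arXiv:2612.20411. They study PAC learning from labels supplied by earlier models. There, data accumulate and some new labels are real. One algorithm of Amin et al. occasionally deploys a random classifier, which is a precedent for erring on purpose. Dmitriev et al. (2025) study online learning with replayed labels. To our knowledge, neither the exponents $1/3$ and $4/5$ nor matching bounds over all learners have been published for our protocol.

Our lower bound borrows three ideas. The Ramsey reduction to order-based learners follows Alon et al. (2019). The final inequality is of van Trees type (Gill and Levit, 1995). The slow deformation that respects hard constraints is inspired by Mermin–Wagner arguments, especially Richthammer (2007).

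## 2. A Graded Infinite Memory Model

A prompt is a pair $(i,x)$. The *skill* $i\in\mathbb N_*$ has known frequency $p_i$. Given $i$, the *level* $x\in\mathbb R$ has an unknown atomless distribution $\mu_i$. The correct label is
$$f_0(i,x)=1[x\ge\vartheta_i],$$
with $\vartheta_i$ unknown. An *instance* is a choice of all the $\mu_i$ and $\vartheta_i$.

A *model* is any measurable function from prompts to $[0,1]$, read as the probability of answering 1. A *chain* is a sequence of jointly measurable learners $A_1,\dots,A_n$ with independent random seeds $\omega_t$. Generation $t$ receives a dataset $\mathcal D_t$ of $T$ fresh iid prompts, labelled independently by $f_{t-1}$, and outputs $f_t=A_t(\mathcal D_t,\omega_t)$. The learners may depend on $p$, $n$ and $T$. Define
$$E_{test}^{(t)}=\mathbb E\,|f_t(i,x)-f_0(i,x)|,\qquad E_\star(n,T)=\inf_{\text{chains}}\ \sup_{\text{instances}}\ \max_{t\le n}E_{test}^{(t)} .$$

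We write $\ell=\log(enT)$. The symbol $\lesssim$ hides absolute constants. The symbol $\approx$ also hides powers of $\ell$ and constants depending on $\beta$.

### 2.1 Where Does the Error Come From?

Take one skill, and let each generation put its threshold at its lowest positive example. Each step then moves the threshold upward by probability mass of order $1/T$. This reproduces (1) with $c=1$.

If $\mu_1$ were known, the learners could stop the drift by rounding to a grid of quantiles. With $\mu_1$ unknown, they lack a common coordinate system and must maintain one through the labels.

### 2.2 The Optimal Scaling Law

All proofs are in the appendices.

**Theorem 2.1 (Optimal Scaling Law).** *For all $p$, $n$ and $T$, let*
$$\Psi=\frac1T\sum_i\min\big\{Tp_i,\ (Tp_i)^{1/5},\ n^{1/3}\big\}.$$
*Then $\ell^{-4/3}\,\Psi\lesssim E_\star(n,T)\lesssim \ell^{6}\,\Psi$.*

For $n=1$ we have $\Psi=\sum_i\min(p_i,1/T)$, which is Hutter's clean law.

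**Corollary 2.2 ("One Skill").** *If $p_1=1$, then $E_\star(n,T)\approx\min\{n^{1/3}/T,\ T^{-4/5}\}$.*

**Corollary 2.3 ("Zipf Skills").** *If $p_i\propto i^{-\beta}$ and $c=1-1/\beta$, then*
$$E_\star(n,T)\approx\begin{cases}T^{-c},&1<\beta\le5,\\[2pt] \min(n,T^{3/5})^{(1-5/\beta)/3}\;T^{-c},&\beta>5.\end{cases}$$
*In particular, $E_\star(n,T)\approx T^{-\min(c,\,4/5)}$ for $n\ge T^{3/5}$.*

For optimal learners, the change of exponent therefore comes from the *frequent* skills. When the tail is heavy, the error on unseen skills is large enough to hide it.

## 3. Mitigating Model Collapse via Deliberate Errors

### 3.1 Where the Exponents Come From

The following heuristic guides the construction. Take one skill and measure probability mass in units of $1/T$. Call a short interval of flipped labels a *marker*. A marker costs about one unit of error, and a student can copy it to within about one unit.

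With $m$ markers, the copying errors average out, so their center drifts by $\sqrt{n/m}$ in $n$ generations. Placing the threshold at a fixed offset from the center gives total error $m+\sqrt{n/m}$. This is smallest at $m=n^{1/3}$.

Each generation also observes the quantile of the center, with error $\sqrt T$. Averaging over $N$ generations reduces this to $\sqrt{T/N}$, and later generations can steer toward the average. Solving $m=\sqrt{N/m}=\sqrt{T/N}$ gives $m=T^{1/5}$.

### 3.2 The Marker Algorithm

Consider one skill with $2L\le T$ examples per generation. Each generation splits its examples into halves $U$ and $V$ of size $L$. For a large absolute constant $C_0$, set
$$\kappa=\lceil C_0\ell\rceil,\qquad m=\max\{\kappa^2,\lceil\min(n^{1/3},L^{1/5})\rceil\},\qquad s=\kappa^2m,\qquad N=m^3 .$$
If $L<10ms$, or if a step below cannot be carried out, the learner outputs the zero model.

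Model $f_t$ has a *cut* $y_t$ and $m$ markers with left ends $z_{t,1},\dots,z_{t,m}$, numbered away from the cut. It answers $1[x\ge y_t]$ outside the markers and the opposite inside them. A marker ends at the $\kappa$-th or the $2\kappa$-th point of $V$ to the right of its left end, so it stores one bit. These bits encode a sign $\sigma$ and an integer counter. Below, a rank outside $[1,L]$ is replaced by the nearest valid rank.

**Generation 1.** Let $r$ be the number of 0 labels in $U$. Set $\sigma=1$ if $r\le L/2$ and $\sigma=-1$ otherwise. Let $y_1$ and $z_{1,j}$ be the points of $U$ of ranks $r$ and $r+\sigma js$. Set the counter to 0.

**Generation $t+1$.**

1. *Read.* Sort all $2L$ points. Put a 0 before their labels and a 1 after them. Two consecutive label changes with at most $3\kappa$ points of $U$ between them delimit a marker. Read its bit by comparing this count with $3\kappa/2$.
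2. *Measure.* Let $r_{t,j}$ be the number of points of $U$ to the left of marker $j$, and let $\bar r_t$ be the average over $j$. If $t\le N$, add $m\bar r_t$ to the counter. If $t>N$, the counter gives $r_\star=\frac1N\sum_{t'\le N}\bar r_{t'}$.
3. *Move.* With $o_j=\sigma s\,(j-\frac{m+1}2)$, compute
$$u_{t,j}=-\frac{r_{t,j}-\bar r_t-o_j}{s}-1[t>N]\,\frac{\bar r_t-r_\star}{N},\tag{2}$$
clipped to $[-1,1]$. Independently for each $j$, let $z_{t+1,j}$ be the first point of $V$ to the right of $z_{t,j}$ with probability $(1+u_{t,j})/2$. Otherwise let it be the last point of $V$ to the left of $z_{t,j}$.
4. *Write.* Let $y_{t+1}$ be the point of $U$ of rank $r_{t,1}-\sigma s$. Store $\sigma$ and the counter in the new markers.

**Theorem 3.1.** *For every atomless distribution and every threshold, with probability at least $1-1/T$, all $n$ models have error $\lesssim \ell^6\min(n^{1/3},L^{1/5})/L$.*

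## 4. No Chain Does Better

In this section $p$ is supported on a finite set $[K]$. The *pattern* of a dataset records its skills, its labels, and the order of the levels within each skill. The observed levels of a skill divide its axis into *gaps*.

A learner is *ordinal* if its model is constant on each gap, with values that depend only on the pattern and the seed. Let $E_{ord}$ be the minimax error of ordinal chains when every $\mu_i$ is uniform on $[0,1]$ and $\vartheta\in[0,1]^K$.

**Lemma 4.1 (Reduction to Ordinal Chains).**

*(A) For every $\eta>0$ there is an $M$ with the following property. Every chain on the prompt set $[K]\times[M]$ has $\max_tE^{(t)}_{test}\ge E_{ord}-\eta$ on some instance in which each $\mu_i$ is uniform on at least $1/\eta$ points and each $\vartheta_i\in[M]$.*

*(B) $E_\star(n,T)\ge E_{ord}$.*

**Theorem 4.2.** *It holds that $E_{ord}\gtrsim\ell^{-4/3}\Psi$.*

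The proof has two steps. An accurate model lets its student locate only a few of the teacher's training points. When few points are located, the samples can be shifted slowly across generations without changing anything the learners see.

**Corollary 4.3 ("Beyond Thresholds").** *Let $\mathcal H$ be a binary class of infinite Littlestone dimension. For every chain there are a target in $\mathcal H$ and an input distribution such that*
$$\max_{t\le n}E_{test}^{(t)}\gtrsim\ell^{-4/3}\min\{n^{1/3}/T,\ T^{-4/5}\}.$$

**Remark 4.4.** The optimal models must leave the class of thresholds. For one skill, the same proof shows that chains of threshold models have worst-case error $\gtrsim\min(n^{1/2},T^{1/4})/T$.

## 5. Conclusion

In the graded model, optimal training replaces the linear factor in (1) by at most a cube root. It preserves every clean exponent up to $4/5$, and no larger exponent survives a long chain.

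The results are theoretical, and their scope has limits. The lower bound concerns the worst generation up to $n$ and assumes independent seeds. Its hard distributions come from Ramsey's theorem and are very irregular. The upper bound is proved for thresholds with atomless levels. We do not know whether every class of finite VC dimension admits a cube-root law.

## A. Proofs for the Upper Bound (Sections 2 and 3)

We use two standard inequalities.

- **Freedman (1975).** Suppose martingale differences are bounded by $a$ and their conditional variances sum to at most $v$. Then their sum exceeds $\sqrt{2v\kappa}+a\kappa$ in absolute value with probability at most $2e^{-\kappa}$.
- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). Let $\Phi$ be a function of independent variables, and let $\Phi_a$ be any function not depending on the $a$-th variable. Then $\operatorname{Var}\Phi\le\sum_a\mathbb E(\Phi-\Phi_a)^2$.

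### A.1 Proof of Theorem 3.1

Suppose first that $L<10ms=10\kappa^2m^2$. Either $m=\kappa^2$ or $m\le2L^{1/5}$. In both cases $L\lesssim\kappa^6$, and the claim is trivial. So assume $L\ge10ms$.

The algorithm uses only comparisons. After applying the distribution function and rescaling, we may assume that the levels are uniform on $[0,L]$ and that $\vartheta\in[0,L]$. Put
$$\Delta=\kappa^{3/2}m=\sqrt{\kappa ms}=s/\sqrt\kappa .$$
Constants in $O(\cdot)$ below do not depend on $C_0$. Thus any $O(\Delta)$ term is below $s/10$ once $C_0$ is large. The second term of (2) is used only if $n>m^3$, and in that case $L\le m^5$.

**Step 1: Regular samples.** Call a half-sample *regular* if, for every interval $I\subseteq[0,L]$, its number of points in $I$ differs from $|I|$ by at most $\frac1{100}\sqrt{\kappa\max(\kappa,|I|)}$. Apply Bernstein's inequality to the intervals with integer ends and sandwich the others between them. For large $C_0$, all $2n$ halves are regular with probability at least $1-1/(2T)$.

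In a regular half, every empty interval is shorter than $\kappa$. An interval with $q$ points has length within $\frac1{50}\sqrt{\kappa\max(\kappa,q)}$ of $q$.

Call generation $t$ *good* if all halves so far are regular, all reading steps so far were correct, and every $t'\le t$ satisfies
$$|z_{t',j}-\vartheta-\sigma js|\le s/10\ \text{ for all }j,\qquad |y_{t'}-\vartheta|\le s/5.\tag{3}$$
If the first two halves are regular, then $z_{1,j}=\vartheta+\sigma js+O(\Delta)$ and $|y_1-\vartheta|\le\kappa$, so generation 1 is good. The choice of $\sigma$ and the bound $ms\le L/10$ also give $\vartheta+\sigma js\in[s,L-s]$. The counter is at most $nmL\le nT^2$, so the message fits in $m$ bits.

**Step 2: Reading is correct.** Suppose generation $t$ is good and the next two halves are regular. A short marker then contains between $0.8\kappa$ and $1.2\kappa$ points of the new $U$. A long marker contains between $1.8\kappa$ and $2.2\kappa$.

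By (3), at least $s/2$ points of $U$ separate each marker from the other markers and from the cut. Hence the learner finds all markers and bits, and it knows on which side of each $z_{t,j}$ every sample point lies.

Regularity and the bound on $z_{t,1}$ give $|y_{t+1}-\vartheta|\le s/10+O(\sqrt{\kappa s})\le s/5$. This also holds if the rank is replaced by 1 or $L$, because $\vartheta$ is then within $s/10+O(\sqrt{\kappa s})$ of that end.

Let bars denote averages over $j$, and define
$$d_{t,j}=z_{t,j}-\bar z_t-o_j,\qquad \zeta_t=\bar r_t-\bar z_t,\qquad \varepsilon_{t,j}=(r_{t,j}-\bar r_t)-(z_{t,j}-\bar z_t).$$
The variable $\varepsilon_{t,j}$ is an average of counting errors on intervals of length at most $ms$, so $|\varepsilon_{t,j}|\le\Delta$. Also $|d_{t,j}|\le s/5$ and $|\zeta_{t'}|\le\sqrt{\kappa L}$ for $t'\le t$.

The first term of (2) is therefore at most $1/5+\kappa^{-1/2}$ in absolute value. The second, when present, is at most $(s/5+2\sqrt{\kappa L})/m^3=O(\kappa^{-1/2})$. So no clipping occurs.

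**Step 3: The noise.** If generation $t$ is good, define an ideal move whether or not the next halves are regular. It uses the true ranks and the true neighbors of $z_{t,j}$, the clipped control, and step lengths capped at $\kappa$. By Step 2, it equals the actual move when those halves are regular.

The windows $[z_{t,j}-\kappa,z_{t,j}+\kappa]$ are disjoint and lie in $[0,L]$. The capped distance from $z_{t,j}$ to either neighbor in $V$ therefore has mean
$$b=\int_0^\kappa(1-x/L)^L\,dx\in[1/2,1].$$
Since $V$ is independent of $U$, the ideal step equals $b\,u_{t,j}+\xi_{t,j}$, where $|\xi_{t,j}|\le2\kappa$ and $\xi_{t,j}$ has mean zero given the past and $U$.

Under the same conditioning, apply Efron–Stein to the sum of the $m$ ideal steps. Deleting a point of $V$ changes the sum for at most $2m$ points, each time by at most $\kappa$. Changing one of the $m$ coins changes it by at most $2\kappa$. Hence $\bar\xi_t$ has conditional variance at most $6\kappa^2/m$.

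Given the past, $\zeta_t$ (computed from the true ranks) is a centered sum of $L$ independent variables in $[0,1]$. If generation $t$ is not good, set $\xi_{t,j}=\zeta_t=0$.

Take deterministic weights $w_t\in[0,1]$. By Freedman's inequality, each of the following fails with probability at most $2e^{-\kappa}$.

- If $\sum w_t^2\le2s$, then $\sum w_t(\xi_{t,j}-\bar\xi_t)=O(\kappa^{3/2}\sqrt s+\kappa^2)=O(\Delta)$. Here we used $\sqrt s\le m$.
- If $\sum w_t^2\le2N$, then $\sum w_t\bar\xi_t=O(\kappa^{3/2}\sqrt{N/m}+\kappa^2)=O(\Delta)$.
- If $\sum w_t^2\le2N$ and $L\le m^5$, then $\frac1N\sum w_t\zeta_t=O(\sqrt{\kappa L/N}+\kappa/N)=O(\Delta)$. Here the points of $U$ are exposed one at a time.

Step 4 uses these bounds for $O(nm)$ sums, with weights that are constant or geometric on an interval of generations. For large $C_0$, they all hold with probability at least $1-1/(2T)$.

**Step 4: Induction.** Work on the events of Steps 1 and 3. While generation $t$ is good, (2) gives
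$$d_{t+1,j}=(1-b/s)\,d_{t,j}-(b/s)\,\varepsilon_{t,j}+\xi_{t,j}-\bar\xi_t .$$
Unrolling this recursion gives $d_{t+1,j}=O(\Delta)$.

For $t\le N$ we have $\bar z_{t+1}=\bar z_t+\bar\xi_t$, so $\bar z_{t+1}=\bar z_1+O(\Delta)$. For $t>N$ it follows that
$$r_\star=\frac1N\sum_{t'\le N}(\bar z_{t'}+\zeta_{t'})=\bar z_1+O(\Delta),$$
and (2) gives
$$\bar z_{t+1}-r_\star=(1-b/N)(\bar z_t-r_\star)-(b/N)\,\zeta_t+\bar\xi_t .$$
Unrolling again gives $\bar z_{t+1}=\bar z_1+O(\Delta)$.

In both cases $z_{t+1,j}=\bar z_{t+1}+o_j+d_{t+1,j}=\vartheta+\sigma js+O(\Delta)$, with a constant independent of $t$. So generation $t+1$ is good.

Every model is thus wrong on a set of length at most $s/5+3\kappa m\le s\lesssim\kappa^4\min(n^{1/3},L^{1/5})$. Dividing by $L$ proves the theorem. ∎

### A.2 Proof of the Upper Bound in Theorem 2.1

For each skill with $Tp_i\ge8\kappa$, run the marker algorithm on the first $2L_i$ examples of that skill, where $L_i=\lfloor Tp_i/4\rfloor$. By Chernoff's bound, some generation has too few examples with probability at most $ne^{-\kappa}\le1/T$. By Theorem 3.1, the skill contributes
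$$\lesssim \ell^6\min\{n^{1/3},(Tp_i)^{1/5}\}/T+p_i/T$$
to the test error. Every other skill contributes at most $p_i\le8\kappa\min(Tp_i,1)/T$. Summing over skills gives $O(\ell^6\Psi)$. ∎

### A.3 Proof of Corollaries 2.2 and 2.3

Corollary 2.2 is immediate from Theorem 2.1. For Zipf frequencies, put $\nu=\min(n,T^{3/5})$, $i_0=(T/\nu^{5/3})^{1/\beta}$ and $i_1=T^{1/\beta}$. Split the sum $T\Psi$ into three ranges.

- The terms with $i\le i_0$ sum to order $\nu^{1/3}i_0=T^{1/\beta}\nu^{(1-5/\beta)/3}$.
- The terms with $i>i_1$ sum to order $T^{1/\beta}$.
- The remaining terms sum to at most a constant times $T^{1/5}\sum_{i_0<i\le i_1}i^{-\beta/5}$. This is $O(T^{1/\beta})$ if $\beta<5$, $O(\ell\,T^{1/5})$ if $\beta=5$, and $O(\nu^{1/3}i_0)$ if $\beta>5$.

Adding the ranges and dividing by $T$ gives the claim. ∎

## B. Proofs for the Lower Bound (Section 4)

### B.1 Proof of Lemma 4.1

**(A)** Suppose the claim fails for some $\eta$. Then for every $M$ there is a chain whose errors are below $E_{ord}-\eta$ on all the stated instances. We extract an ordinal chain from this sequence.

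A *configuration* is a labelled dataset $\mathcal D$ of size $T$ together with a set $W$ of $r\le T$ further prompts. We require all $T+r$ levels to be distinct, with the levels of a smaller skill below those of a larger skill. Its *type* is the pattern of $\mathcal D$ together with the number of prompts of $W$ in each gap. Its *moments* are
$$\mathbb E_{\omega}\prod_{w\in W}A_t(\mathcal D,\omega)(w),\qquad t\le n .$$
There are finitely many types, and a configuration is determined by its type and its set of levels.

Fix an integer $q$. Color each set of $T+r$ levels by the moments of all configurations on it, rounded to multiples of $1/q$. The number of colors does not depend on $M$. Apply Ramsey's theorem once for each $r$. For large $M$, we obtain $Kq$ levels on which each moment depends only on $t$ and the type, up to $1/q$.

Pass to a subsequence $q\to\infty$ along which these values converge. Split the $Kq$ levels into $K$ consecutive blocks of size $q$, one for each skill.

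Fix $t$ and a pattern. Choose a dataset with this pattern in the blocks, such that every gap contains at least $q/(2T+2)$ points of its block. Let $\theta^q_J$ be the average of the learned model over the block points in gap $J$. Along a further subsequence, the random vector $\theta^q$ converges in law to some $\theta$. Let the ordinal learner $t$ respond to this pattern by drawing $\theta$. There are finitely many pairs of $t$ and pattern, so one subsequence serves them all.

As in the proof of de Finetti's theorem, expand $\mathbb E\,\theta^q_{J_1}\cdots\theta^q_{J_r}$ as an average over $r$-tuples of points. Tuples with repetitions form a vanishing fraction. Hence $\mathbb E\,\theta_{J_1}\cdots\theta_{J_r}$ is the limiting moment of the corresponding type. By inclusion–exclusion, the law of the labels given to $W$ converges to its law under the ordinal learner, uniformly over configurations in the blocks.

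Now fix $\vartheta\in[0,1]^K$. Let $\mu_i$ be uniform on block $i$, with threshold at its point of rank $\max(1,\lceil q\vartheta_i\rceil)$. The $nT$ training prompts and the test prompt are distinct with probability tending to one. Their skills, within-skill order and true labels converge in law to those of the uniform instance.

Given the prompts, the successive label vectors form a Markov chain, because the seeds are independent. We have shown that its transition probabilities converge. So each $E^{(t)}_{test}$ converges to the error of the ordinal chain. That chain thus has error at most $E_{ord}-\eta$ for every $\vartheta$ and $t$, a contradiction.

**(B)** Take a chain on $[K]\times\mathbb R$, and take $M$ from (A). Fix $t$, thresholds in $[M]$, and the skills and distinct integer parts in $[M]$ of all $nT+1$ prompts. The conditional expected loss is a bounded measurable function of the exact levels. There are finitely many such functions.

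By the Lebesgue differentiation theorem, we can choose $x_a\in(a,a+\frac12)$ for $a\in[M]$ so that, for each function, the relevant subvector of $(x_a)$ is a Lebesgue point. Apply (A) to the chain restricted to the levels $x_1,\dots,x_M$. In the resulting instance, keep the integer thresholds and replace each atom $x_a$ by the uniform distribution on $[x_a,x_a+\delta]$.

This instance is atomless. As $\delta\to0$, its conditional losses converge to the original ones whenever the integer parts are distinct. They fail to be distinct with probability at most $(nT+1)^2\eta$. Thus $E_\star\ge E_{ord}-\eta-(nT+1)^2\eta$, and we let $\eta\to0$. ∎

### B.2 Accurate Models Reveal Few Comparisons

Fix an ordinal chain and an integer $1\le N\le n/2$. Draw the thresholds independently with density $6\sin^2(3\pi x)$ on $[\frac13,\frac23]$.

Fix a skill $i$ with $L:=Tp_i\ge1$ and rescale its axis to $[0,L]$. We suppress $i$ from the notation. The threshold $\vartheta$ now has density $\lambda(x)=\frac6L\sin^2(3\pi x/L)$ on $[L/3,2L/3]$. Let $S_t$ be the set of levels of this skill in $\mathcal D_t$. It is independent of the past, and its number of points in an interval of length $w$ is $\mathrm{Bin}(T,w/T)$. The quantity
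$$e_t=\mathbb E\int_0^L|f_t-f_0|$$
is $T$ times the skill's contribution to the prior average of $E^{(t)}_{test}$.

We first change how the labels of this skill are drawn. Let $k=\lceil\log_2(2nT^2)\rceil$. For $t\ge1$, let $\theta_J$ be the value of $f_t$ on a gap $J$ of $S_t$, and let $g_t=1[f_t\ge\frac12]$. Independently declare each gap *active* with probability
$$\alpha_J=\min\{1,\ k\min(\theta_J,1-\theta_J)\}.$$

If an active gap contains $r\le k$ points of $S_{t+1}$, draw their labels from the law $P$ defined by
$$\alpha_JP+(1-\alpha_J)\,\delta_{(g_t,\dots,g_t)}=\mathrm{Bernoulli}(\theta_J)^{\otimes r}.$$
This law exists, because the right side gives the constant vector $(g_t,\dots,g_t)$ probability at least $1-\alpha_J$. All other points of $S_{t+1}$ receive the label $g_t$.

Given all levels, the process is unchanged in law unless some gap of some $S_t$ contains more than $k$ points of $S_{t+1}$. That requires $k+1$ consecutive points of $S_t\cup S_{t+1}$ to come from generation $t+1$. By exchangeability and a union bound, this has probability at most $nT2^{-k}\le1/T$. So each $e_t$ changes by at most 1. Write $\tilde e_t$ for its value in the modified process, which we use in both lemmas below.

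Let $Q_0=\{\vartheta\}$. For $t\ge1$, let $Q_t\subseteq S_t$ consist of the jumps of $g_t$ and the ends of active gaps. The labels of $S_{t+1}$ now depend on its levels only through their order and their comparisons with $Q_t$. Put
$$m_t=\mathbb E|Q_t|,\qquad m=\frac1N\sum_{t=0}^{N-1}m_t .$$

**Lemma B.1.** *It holds that $m\le8+64(k+2)\frac1N\sum_{t=1}^{N-1}\tilde e_t$.*

*Proof.* Fix $t\ge1$, and call the components of $[0,L]\setminus(Q_{t-1}\cup\{\vartheta\})$ *cells*. A point of $S_t$ is *crowded* if its cell has length $w$ and contains $r$ points of $S_t$ with $r+1>16w$.

Given the past, the expected number of crowded points in a cell of length $w$ is $w\,\mathbb P(r'+2>16w)$, where $r'\sim\mathrm{Bin}(T-1,w/T)$. If $w\le\frac14$, this is at most $\frac14$. If $w>\frac14$, the event forces $r'-\mathbb Er'>7w$, and Chebyshev's inequality bounds the expression by $\frac1{49}$. So the expected number of crowded points is at most $(m_{t-1}+2)/4$.

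For a gap $J$ with left end $x\in S_t$, put $d_J=|\theta_J-f_0(x)|$. This is the value of $|f_t-f_0|$ on the part of $J$ inside the cell of $x$.

Condition on the past, the skills in $\mathcal D_t$, the other skills' data, the labelling coins, the seed, and the order and cells of the points of $S_t$. This fixes every $d_J$. Within each cell, the points remain uniform order statistics. So the part of $J$ inside the cell has conditional mean length $w/(r+1)$, which is at least $\frac1{16}$ if $x$ is not crowded. Hence
$$\mathbb E\sum_{J:\ x\text{ not crowded}}d_J\le16\,\tilde e_t .$$

*Flag* a gap if it is the leftmost one, if it is active, or if $d_J\ge\frac12$. A gap other than the leftmost is flagged with conditional probability at most $(k+2)d_J$. Between two unflagged gaps, $g_t$ can jump only if $f_0$ differs at their left ends, which happens at most once. So $|Q_t|$ is at most one plus twice the number of flagged gaps, and
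$$m_t\le1+2\Big(1+\frac{m_{t-1}+2}4+16(k+2)\tilde e_t\Big)=4+\frac{m_{t-1}}2+32(k+2)\tilde e_t .$$
Summing over $1\le t<N$ and using $m_0=1$ gives the claim. ∎

### B.3 Few Comparisons Force a Drift

**Lemma B.2.** *If $m\le N$, then $\tilde e_{2N}\gtrsim(m/N+N/L)^{-1/2}$.*

*Proof.* We build a velocity field that moves $\vartheta$ at unit speed, barely moves $S_{2N}$, and preserves every comparison the chain uses.

**Step 1: The field.** On $[0,L]$, define
$$\tau(x)=\min\{1,\ 3x/L,\ 3(L-x)/L\},\qquad \chi_t(x)=\big(1-8\operatorname{dist}(x,Q_t)\big)_+,$$
with $\chi_t=0$ if $Q_t$ is empty. Let $a_t=(1-t/N)_+$ and $\delta_t=a_t-a_{t+1}=1[t<N]/N$. Set
$$\rho_0=0,\qquad \rho_{t+1}=\chi_t\,(\rho_t+\delta_t\tau),\qquad \phi_t=a_t\tau+\rho_t .$$
For $t\ge1$, the functions $\rho_t$ and $\phi_t$ are determined before $S_t$ is drawn. By construction,
$$\phi_0(\vartheta)=1,\qquad \phi_t(0)=\phi_t(L)=0,\qquad \phi_{t+1}=\phi_t\ \text{ on }Q_t,\qquad\phi_{2N}=\rho_{2N}\ge0.\tag{4}$$
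Let $v$ be the vector field that gives velocity 1 to $\vartheta$ and velocity $\phi_t(x)$ to each $x\in S_t$, for $1\le t\le2N$.

**Step 2: Its cost.** Write $\|u\|^2=\mathbb E\int_0^Lu^2$. For $t\ge1$ and fixed $x$, the event $\chi_t(x)>0$ requires a point of $S_t$ within $\frac18$ of $x$. Given the past, this has probability at most $\frac14$. Thus
$$\|u\,1[\chi_t>0]\|\le\tfrac12\|u\|\qquad\text{for }u\in\{\rho_t,\rho_t'\},$$
and this is trivial for $t=0$. Also $\|1[\chi_t>0]\|\le\frac12\sqrt{m_t}$, and almost everywhere $|\chi_t'|\le8\cdot1[\chi_t>0]$ and $|\tau'|\le3$. It follows that
$$\|\rho_{t+1}\|\le\tfrac12\|\rho_t\|+\tfrac12\delta_t\sqrt{m_t},\qquad \|\rho'_{t+1}\|\le\tfrac12\|\rho'_t\|+4\|\rho_t\|+6\delta_t\sqrt{m_t}.$$

Take Euclidean norms over $0\le t<2N$ and use $\sum_t\delta_t^2m_t=m/N$. This gives $\sum_t\|\rho_t\|^2\le m/N$, and then $\sum_t\|\rho_t'\|^2\le400m/N$. Since $\int\tau'^2=6/L$,
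$$\sum_{t=1}^{2N}\|\phi_t'\|^2\le\frac{12N}L+\frac{800m}N.\tag{5}$$
In the same way, $\mathbb E\int\rho_{t+1}\le\frac14\mathbb E\int\rho_t+\frac14\delta_tm_t$. As $\delta_t=0$ for $t\ge N$ and $m\le N$,
$$\mathbb E\int\rho_{2N}\le4^{-N}m\le\tfrac14.\tag{6}$$

Define
$$Z=\frac{\lambda'(\vartheta)}{\lambda(\vartheta)}+\sum_{t=1}^{2N}\sum_{x\in S_t}\phi_t'(x).$$
Because $\int\phi_t'=0$, the inner sums are martingale differences with conditional variances $\int\phi_t'^2$. The first term has second moment $36\pi^2/L^2$. So (5) gives
$$\mathbb EZ^2\lesssim m/N+N/L.\tag{7}$$

**Step 3: Integration by parts.** Let $F=\int_0^L(g_{2N}-f_0)$, and let $h$ be bounded and Lipschitz. We claim that
$$\mathbb E\,[h'(F)\,v\cdot\nabla F]=-\mathbb E\,[h(F)\,Z].\tag{8}$$

Condition on all seeds and coins, the skills of all prompts, and the levels and thresholds of the other skills. The remaining coordinates are $\vartheta$ and the points of $S_1,\dots,S_{2N}$. Their joint density is proportional to $\lambda(\vartheta)$.

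The *transcript* records the order within each $S_t$ and the comparisons between $S_t$ and $Q_{t-1}$. By induction on $t$, it determines all labels, all gap values, and which indices form $Q_t$. The set of coordinates with a given transcript is therefore the convex polytope cut out by its recorded comparisons. Finitely many such polytopes partition the space, up to a null set.

On each polytope, $v$ is Lipschitz and $F$ is affine. The coefficient of $\vartheta$ in $F$ is 1. The points of $S_{2N}$ have coefficients in $\{0,\pm1\}$, and all other coefficients vanish. Each facet is of one of four kinds.

- Two points of one $S_t$ coincide. They then have the same velocity.
- A point of $S_{t+1}$ meets a point of $Q_t$. They have the same velocity by (4).
- A point reaches $0$ or $L$. Its velocity is zero by (4).
- The threshold reaches $L/3$ or $2L/3$, where $\lambda=0$.

So the field $\lambda\,h(F)\,v$ has no flux through any facet. Since $\phi_t$ depends only on earlier generations, $\operatorname{div}(\lambda v)=\lambda Z$ almost everywhere. Apply the divergence theorem on each polytope, sum over polytopes, and average over the conditioning. This proves (8).

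**Step 4: Conclusion.** Let $R=4\,\mathbb E|F|$, which is positive because $F$ is nonconstant on each polytope. Let $h$ clip its argument to $[-R,R]$. By Markov's inequality, $h'(F)=1$ with probability at least $\frac34$. By (4) and (6),
$$\mathbb E\,|v\cdot\nabla F-1|\le\mathbb E\sum_{x\in S_{2N}}\rho_{2N}(x)=\mathbb E\int\rho_{2N}\le\tfrac14 .$$
The left side of (8) is therefore at least $\frac12$, while the right side is at most $R\sqrt{\mathbb EZ^2}$. Finally, $|g_{2N}-f_0|\le2|f_{2N}-f_0|$ gives $R\le8\tilde e_{2N}$. The lemma follows from (7). ∎

### B.4 Proof of Theorem 4.2 and the Lower Bound in Theorem 2.1

Let $E$ be the worst-case error of an ordinal chain, over thresholds and generations.

**One generation.** Let $b_i=\min\{1,1/(2Tp_i)\}$, and draw the $\vartheta_i$ independently and uniformly from $\{0,b_i\}$. With probability at least $\frac12$, no prompt of $\mathcal D_1$ lies in $\{i\}\times[0,b_i)$. On that event, $f_1$ has average error $\frac12$ on this set. Hence
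$$TE\ge\tfrac18\sum_i\min(Tp_i,1).\tag{9}$$

**Many generations.** Return to the prior of Section B.2. Take $1\le N\le n/2$ and a skill with $L=Tp_i\ge N^{5/3}$. Put
$$x=1+\tilde e_{2N}+\frac1N\sum_{t=1}^{N-1}\tilde e_t .$$
Lemma B.1 gives $m\lesssim\ell x$. If $m>N$, then $x^3\ge x\gtrsim N/\ell$. Otherwise, Lemma B.2 gives
$$x^2\gtrsim\min\{N/(\ell x),\ N^{2/3}\}.$$
In every case $x\gtrsim(N/\ell)^{1/3}$. For the unmodified process, this yields
$$3+e_{2N}+\frac1N\sum_{t=1}^{N-1}e_t\gtrsim(N/\ell)^{1/3}.$$

Let $K_N$ be the number of skills with $Tp_i\ge N^{5/3}$, and sum this inequality over them. For each $t$, the values $e_t$ sum to at most $TE$. Also $K_N\le8TE$ by (9). Thus
$$K_NN^{1/3}\lesssim\ell^{1/3}\,TE.\tag{10}$$

If $n=1$, then (9) proves the theorem. Otherwise, assign to each skill with $Tp_i\ge1$ the largest power of two $N\le\min\{(Tp_i)^{3/5},n/2\}$. Its term in $T\Psi$ is at most $(4N)^{1/3}$. There are $O(\ell)$ possible values of $N$, so (9) and (10) give $\Psi\lesssim\ell^{4/3}E$. This proves Theorem 4.2.

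Lemma 4.1(B) now gives the lower bound of Theorem 2.1 for finitely supported $p$. For general $p$, condition on $[K]$. This changes each test error by at most $(nT+1)\sum_{i>K}p_i$. Let $K\to\infty$ and apply Fatou's lemma to $\Psi$. ∎

### B.5 Proof of Corollary 4.3 and Remark 4.4

We use Shelah's theorem in the form given by Alon et al. (2019, Theorem 3). If $\mathcal H$ has infinite Littlestone dimension, then for every $M$ there are points $x_1,\dots,x_M$ and functions $h_1,\dots,h_M\in\mathcal H$ with $h_a(x_b)=1[b\ge a]$. Restrict the chain to these points, and apply Lemma 4.1(A) and Theorem 4.2 with $K=1$. This proves Corollary 4.3.

For Remark 4.4, suppose every model is a threshold. In Section B.1, the gap averages are then nondecreasing. Moreover, $f(w)f(w')=f(w)$ whenever $w<w'$, so the limit satisfies $\mathbb E\theta_J^2=\mathbb E\theta_J$. Hence the limiting ordinal chain also outputs thresholds, and Lemma 4.1 holds within this class of chains.

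Such a chain has no active gaps, so $\tilde e_t=e_t$ and $m\le1$. For $n\ge2$, apply Lemma B.2 with $L=T$ and $N=\min\{\lfloor n/2\rfloor,\lfloor\sqrt T\rfloor\}$ to get $e_{2N}\gtrsim\sqrt N$. For $n=1$, use (9). ∎
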